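# Privacy Budgets Add Up for All Tasks: Sharp Converses to Pure and Concentrated Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Private algorithms with many steps are usually built by dividing a privacy budget among the steps. We determine how much any other design can save. Consider $T$ arbitrary finite tasks with bounded utility. Each task has its own database, any two of its databases are at most $n$ changes apart, and one person may affect all $T$ tasks. We prove that the least budget that solves the tasks jointly is the sum of the least budgets that solve them separately, up to a small additive change in utility and a factor that depends on neither $T$ nor the tasks. Under pure differential privacy the worst-case factor is $\Theta(\log n)$. Under zero-concentrated differential privacy it is $\exp\big((\log n)^{1/2+o(1)}\big)$, which is below every power of $n$ and above every power of $\log n$. It follows that spending the budget in proportion to the stepsize, as proposed by Wu et al. (2021), is within these factors of every private algorithm for stepsize-weighted utility.

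## 1 Introduction

Private training accesses the same people's data many times. The standard approach fixes a total privacy budget, gives each access a share, and adds the shares with a composition theorem.

For example, take empirical risk minimization with objective $F=\frac1n\sum_i f_i$ and bounded gradients. Noisy gradient descent performs the update
$$\theta_{t+1}=\theta_t-\eta_t\big(\nabla F(\theta_t)+\alpha_tZ_t\big),\qquad Z_t\sim\mathcal N(0,\sigma^2I).$$
Under zero-concentrated differential privacy (zCDP), step $t$ consumes a budget $\rho_t\propto1/\alpha_t^2$. Wu, Wang, Cristali, Gu and Willett (2021) asked how a fixed total should be spread over the iterations. For the stochastic version of the update, their convergence bound is minimized by $\alpha_t^2\propto1/\eta_t$. In terms of budgets, this is the rule
$$\rho_t\propto\eta_t. \tag{1}$$
They also asked about updating the allocation while the algorithm runs.

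Their analysis compares one division of the budget with another. It leaves a more basic question open: *is dividing the budget the right strategy at all?* An algorithm could correlate its noise across steps or shift effort according to the data. It could also solve all steps with one mechanism in which no step has an identifiable share. Optimal composition theorems do not rule these out, because they evaluate mechanisms that have already been chosen. Packing and fingerprinting bounds rule them out only for particular tasks.

**Contribution.** We answer the question for arbitrary tasks, in the separate-database setting of the classical composition theorems.

- **Pure privacy.** If an $\varepsilon$-DP algorithm solves $T$ tasks, then they can be solved separately, with nearly the same utilities, using budgets that satisfy
$$\textstyle\sum_t\varepsilon_t\le O(\log n)\,\varepsilon$$
(Theorem 4.1). The logarithm is necessary (Proposition 5.1).

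- **Concentrated privacy.** The same holds for $\rho$-zCDP with
$$\textstyle\sum_t\rho_t\le\exp\big(O(\sqrt{\log n\log\log n})\big)\,\rho$$
(Theorem 4.2). A factor $\exp(\Omega(\sqrt{\log n}))$ is necessary (Proposition 5.2).

- **Allocation.** Rule (1), with one independent mechanism per step, matches every private algorithm once its budget is enlarged by these factors (Corollary 4.2).

The results apply even to tasks whose optimal budget is unknown. The proof first shows, by duality, that every single-task lower bound is witnessed by random walks on databases. It then runs the walks of all tasks simultaneously. Under pure privacy the loss comes from walks of different lengths. Under zCDP the walks must also take their expensive steps at the same times, and synchronizing them causes the larger loss.

**Notation.** Logarithms are natural, $x_+=\max\{x,0\}$ and $\log^+x=(\log x)_+$. The total mass of a measure $\mu$ is $|\mu|$. We write $M(y|S)$ for the probability that $M$ outputs $y$ on input $S$. The letters $c,C,C_0,N_0$ denote positive absolute constants.

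## 2 Preliminaries

**Assumption 2.1 (Tasks).** A task consists of a finite set $\mathcal S$ of databases, a symmetric and reflexive neighbor relation $\sim$, a finite set $\mathcal Y$ of answers, and a utility $g:\mathcal S\times\mathcal Y\to[0,1]$. Any two databases are joined by at most $n$ neighbor steps.

The usual example is $\mathcal S=\mathcal X^n$ with replacement of one record. Edge, node and user-level privacy are also covered. No bound below depends on $|\mathcal S|$ or $|\mathcal Y|$, so continuous problems can be discretized as finely as desired. For one step of gradient descent, $S$ is the list of per-example gradients and $g$ scores an estimate of their mean.

**Assumption 2.2 (Separate databases).** A joint algorithm for $T$ tasks maps $S=(S_1,\dots,S_T)$ to a random tuple $Y=(Y_1,\dots,Y_T)$ of answers. Joint inputs are neighbors when $S_t\sim S_t'$ for every $t$.

This is the setting of the composition experiment of Dwork, Rothblum and Vadhan (2010), in which each round has its own pair of neighboring databases. Some such assumption is necessary. If each person is known to occupy the same row in every database and task $t$ reads only row $t$, then $T$ tasks cost no more than one.

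**Definition 2.1 (Privacy).** A mechanism $M$ is $\varepsilon$-DP if $M(y|S)\le e^\varepsilon M(y|S')$ for all $y$ and $S\sim S'$ (Dwork et al., 2006). It is $\rho$-zCDP (Bun and Steinke, 2016) if, for all $S\sim S'$ and $\alpha>1$,
$$\sum_yM(y|S)^\alpha M(y|S')^{1-\alpha}\le e^{\alpha(\alpha-1)\rho}.$$

Each class of mechanisms is convex, compact and closed under post-processing.

**Definition 2.2 (Value and least budget).** The value of task $t$ at budget $\varepsilon$ is
$$V_t^{\rm p}(\varepsilon)=\max_{M\ \varepsilon\text{-DP}}\ \min_S\ \mathbb E\,g_t(S,M(S)).$$
Its least budget for utility $v$ is $\varepsilon_t^*(v)=\inf\{\varepsilon:V_t^{\rm p}(\varepsilon)\ge v\}$. The quantities $V_t^{\rm z}(\rho)$ and $\rho_t^*(v)$ are defined in the same way for zCDP.

**Lemma 2.1 (Composition; Dwork et al., 2006; Bun and Steinke, 2016).** Running $\varepsilon_t$-DP mechanisms in sequence is $(\sum_t\varepsilon_t)$-DP. Running $\rho_t$-zCDP mechanisms in sequence is $(\sum_t\rho_t)$-zCDP. Each mechanism may depend on earlier answers.

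## 3 The proportional allocation algorithm

Algorithm 1 states rule (1) for general tasks. It takes weights $w_t>0$ with sum one. In gradient methods the weights are $w_t=\eta_t/\sum_s\eta_s$.

> **Algorithm 1: Proportional allocation**
>
> Input: a total budget $\bar\rho$ and weights $w_1,\dots,w_T$.
>
> For $t=1,\dots,T$:
> 1. Receive task $t$ and its database $S_t$.
> 2. Choose a $(w_t\bar\rho)$-zCDP mechanism $M_t$ that attains $V_t^{\rm z}(w_t\bar\rho)$.
> 3. Release $Y_t\sim M_t(S_t)$.

The pure version uses a total budget $\bar\varepsilon$ and the values $V_t^{\rm p}$. By Lemma 2.1, both versions respect their budget.

Algorithm 1 works online and shares no randomness between steps. We compare it with joint algorithms that see all tasks and all databases in advance.

## 4 Theoretical results for budget allocation

Fix a utility tolerance $\gamma\in(0,1]$. Put $N=\max\{n/\gamma,N_0\}$ and
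$$\kappa_{\rm p}=\frac{4(1+\log n)}{\gamma^2},\qquad \kappa_{\rm z}=\frac{\exp\big(C\sqrt{\log N\log\log N}\big)}{\gamma^4}.$$
Given distributions $\pi_t$ on $\mathcal S_t$ and a joint algorithm $\mathcal A$, write
$$\bar g_t=\mathbb E\,g_t(S_t,Y_t),\qquad S\sim\pi_1\otimes\dots\otimes\pi_T,\quad Y\sim\mathcal A(S).$$
The two theorems say that a joint algorithm must pay separately for each task on which it beats the single-task value.

**Theorem 4.1 (Converse to pure composition).** For any tasks and any $\varepsilon_1,\dots,\varepsilon_T>0$, there are distributions $\pi_t$ such that every $\varepsilon$-DP joint algorithm satisfies
$$\sum_{t\in B}\varepsilon_t\le\kappa_{\rm p}\,\varepsilon,\qquad B=\{t:\bar g_t\ge V_t^{\rm p}(\varepsilon_t)+\gamma\}.$$

**Theorem 4.2 (Converse to concentrated composition).** For any tasks and any $\rho_1,\dots,\rho_T>0$, there are distributions $\pi_t$ with the following property. If $\rho\le1$, or if all $\rho_t\le1$, then every $\rho$-zCDP joint algorithm satisfies
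$$\sum_{t\in B}\rho_t\le\kappa_{\rm z}\,\rho,\qquad B=\{t:\bar g_t\ge V_t^{\rm z}(\rho_t)+\gamma\}.$$

Both are proved in Appendix B, using the tools of Appendix A. They have two consequences.

**Corollary 4.1 (Budgets add up).** Let $\varepsilon^*_{\rm joint}$ be the least budget of a joint algorithm that has expected utility at least $v_t$ on task $t$, for every $t$ and every input. Then
$$\frac1{\kappa_{\rm p}}\sum_t\varepsilon_t^*(v_t-\gamma)\le\varepsilon^*_{\rm joint}\le\sum_t\varepsilon_t^*(v_t).$$
The corresponding zCDP budget satisfies
$$\frac1{\kappa_{\rm z}}\sum_t\min\{1,\rho_t^*(v_t-\gamma)\}\le\rho^*_{\rm joint}\le\sum_t\rho_t^*(v_t).$$

Thus any lower bound for one task, however it was proved, lifts to $T$ copies with linear growth in $T$.

**Corollary 4.2 (Proportional allocation against all algorithms).** Let $\mathcal A$ be a $\rho$-zCDP joint algorithm with $\rho\le1$, and put $\bar\rho=\kappa_{\rm z}\rho/\gamma$. Then
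$$\min_S\sum_tw_t\,\mathbb E\,g_t(S_t,\mathcal A(S)_t)\le\sum_tw_tV_t^{\rm z}(w_t\bar\rho)+2\gamma.$$
The sum on the right is the worst-case weighted utility of Algorithm 1. The same holds under $\varepsilon$-DP, for every $\varepsilon>0$, with $\bar\varepsilon=\kappa_{\rm p}\varepsilon/\gamma$.

**Remark 4.1 (Unknown stepsizes).** If the stepsizes are nonincreasing, as in AdaGrad-Norm, then $w_t\le1/t$. The fixed budgets $\bar\rho/t$ are therefore at least those of Algorithm 1. They need no knowledge of the stepsizes and cost one further factor $1+\log T$.

**Remark 4.2 (Scope).** Like a composition analysis, Corollary 4.2 treats the inputs of different steps as unrelated. It is not a lower bound on the final optimization error of methods that use relations between successive gradients, such as variance reduction.

## 5 Examples where joint algorithms gain

The next two examples show that the losses in Corollary 4.1 occur, already for $\gamma=0.1$. The proofs are in Appendix C.

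### 5.1 Example 1: pure privacy

**Proposition 5.1.** For every large $n$ there are $T\ge c\log n$ tasks, each on databases of at most $n$ records under replacement of one record, with two properties. Each task has $\varepsilon_t^*(0.8)\ge1$. A single $16$-DP joint algorithm has utility at least $0.9$ on every task and every input.

Each task asks for the common value of a unanimous database. The database sizes double from one task to the next, and tasks of different sizes can share one budget.

### 5.2 Example 2: concentrated privacy

**Proposition 5.2.** For every large $n$ there are tasks satisfying Assumption 2.1 and a $\rho$-zCDP joint algorithm, with $0<\rho\le1$, that has utility at least $0.9$ on every task and every input, although
$$\sum_t\rho_t^*(0.8)\ge\exp\big(c\sqrt{\log n}\big)\,\rho.$$

Each task is to select a top-scoring candidate when the histogram of scores is public. We construct $2^J$ histograms whose rare scores form mutually incompatible nested patterns. All $2^J$ tasks together then cost only $O(J^2)$ times as much as one.

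## 6 Related work

**Composition and allocation.** Kairouz, Oh and Viswanath (2015) and Murtagh and Vadhan (2016) determine the worst-case privacy of a composition from the parameters of its components. They do not show that a given collection of tasks requires that much privacy loss. Privacy filters allow the shares to be chosen during the run (Rogers et al., 2016; Feldman and Zrnic, 2021; Regehr et al., 2026). They show that such choices are safe, whereas our results bound what the choices can gain in worst-case utility.

**Lower bounds for many tasks.** Packing arguments (Hardt and Talwar, 2010; Bun and Steinke, 2016) and fingerprinting codes (Bun, Ullman and Vadhan, 2014) show that composition is tight for problems such as counting queries. Steinke (2022) surveys this material. Bun, Nissim and Stemmer (2016) raised the direct-sum question for private learning. In their model the tasks share unlabeled examples, and the answer depends on the concept class. We know of no earlier converse to pure or concentrated composition for arbitrary tasks.

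**Techniques.** Linear programs for private mechanisms go back to Ghosh, Roughgarden and Sundararajan (2009). Taking products of dual solutions is a standard route to direct-product theorems (Lee, Shraibman and Špalek, 2008). Our synchronization lemma is a weighted form of the recursion for universal trees in parity games (Jurdziński and Lazić, 2017). Example 2 was suggested by the lower bound for such trees (Czerwiński et al., 2019). Both examples use the exponential mechanism (McSherry and Talwar, 2007).

## 7 Conclusion and future work

For arbitrary tasks on separate databases, dividing the budget is optimal up to a factor independent of the number of tasks. We determined this factor up to a constant for pure privacy, and up to $\sqrt{\log\log n}$ in the exponent for zCDP.

Example 2 uses a specially designed neighbor relation, so the zCDP loss may be smaller under replacement of one record. The dependence on $\gamma$ is probably not optimal. The theorems do not cover $(\varepsilon,\delta)$-DP joint algorithms, and they do not make the single-task mechanisms computationally efficient.

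## Appendix A. Lower bounds as random walks

### A.1 A linear program and its dual

Fix one task and *levels* $j=0,\dots,J$ with parameters $a_j>0$ and $\delta_j\ge0$. Maximize $v$ over $u\ge0$ subject to
$$\sum_yu(y|S)\le1,\qquad\sum_yg(S,y)u(y|S)\ge v,\qquad\sum_y\big(u(y|S)-e^{a_j}u(y|S')\big)_+\le\delta_j \tag{2}$$
for all $S\sim S'$ and all $j$. The optimum lies in $[0,1]$.

An *edge* is an ordered pair of neighbors. A *walk* $p$ consists of a starting database and a finite, possibly empty, sequence of steps along edges, each labeled with a level. Let $G_k(p)$ be the sum of $a_j$ over its first $k$ steps, and let $G(p)$ be the sum over all its steps.

**Lemma A.1.** Let $v$ be the optimum of (2). There are a distribution $\pi$ and a measure $\lambda$ on $\mathcal S$, and measures $\omega_j$ on edges, with
$$|\lambda|+\sum_j\delta_j|\omega_j|=v.$$
There are also measures $P_y(S,\cdot)$ of mass $g(S,y)$ on walks starting at $S$. For every $y$, the mixture $Q_y=\sum_S\pi(S)P_y(S,\cdot)$ satisfies
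$$\int e^{G(p)}\mathbf 1\{p\text{ ends at }S\}\,dQ_y\le\lambda(S), \tag{3}$$
$$\sum_{k\ge1}\int e^{G_{k-1}(p)}\mathbf 1\{\text{step }k\text{ is }S\to S'\text{ at level }j\}\,dQ_y\le\omega_j(S,S'). \tag{4}$$

*Proof.* Introduce a slack variable for each positive part in (2). Linear programming duality gives $\pi,\lambda,\omega_j$ with the stated masses, and numbers $0\le\phi_{y,j}(S,S')\le\omega_j(S,S')$ such that
$$\pi(S)g(S,y)+\sum_{j,S'}e^{a_j}\phi_{y,j}(S',S)\le\lambda(S)+\sum_{j,S'}\phi_{y,j}(S,S')=:O_y(S). \tag{5}$$

Fix $y$ and define a Markov chain. At $S$ it stops with probability $\lambda(S)/O_y(S)$. It moves to $S'$ at level $j$ with probability $\phi_{y,j}(S,S')/O_y(S)$. If $O_y(S)=0$ it stops. Start the chain from the measure $\pi(S)g(S,y)$.

Let $m_k(S)$ be the total mass of visits to $S$ at times $i\le k$, each weighted by $e^{G_i}$. Then $m_0\le O_y$. If $m_k\le O_y$, then $m_{k+1}(S)$ is at most the left side of (5). Hence $m_k\le O_y$ for all $k$.

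Since $e^{G_i}\ge1$, the chain stops almost surely from every start with $\pi(S)g(S,y)>0$. For such starts, let $P_y(S,\cdot)$ be $g(S,y)$ times its law. For other starts, put mass $g(S,y)$ on the empty walk. Multiplying $\lim_km_k\le O_y$ by the stopping and transition probabilities gives (3) and (4). ∎

The walks depend on the answer $y$, but the measures that dominate them do not.

### A.2 Running the walks in parallel

A *certificate of value $v$* consists of a distribution $\pi$, measures $P_y(S,\cdot)$ of mass $g(S,y)$ on walks from $S$, a reward $r(p)\ge0$, and a measure $\bar\lambda$ of mass $v$, such that
$$\int e^{r(p)}\mathbf 1\{p\text{ ends at }S\}\,dQ_y\le\bar\lambda(S)\quad\text{for all }y,S. \tag{6}$$

Fix $\theta\in(0,1]$ and a joint algorithm $\mathcal A$. Draw $S\sim\bigotimes_t\pi_t$ and $Y\sim\mathcal A(S)$. For a task $t$ with a certificate of value $v_t$, define
$$W_{t,x}(S_t,y)=\int e^{r(p)}\mathbf 1\{r(p)\le x\}\,P_{t,y}(S_t,dp),$$
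$$\Phi_t(x)=\mathbb E\log\big(1+\theta W_{t,x}(S_t,Y_t)\big)-\log(1+\theta v_t).$$

**Lemma A.2.** If $\bar g_t\ge v_t+\theta$, then $\int_1^\infty\Phi_t(x)\,x^{-2}dx\ge\theta^2/2$.

*Proof.* Let $\nu$ be the image under $r$ of the measure $\mathbb E\,P_{t,Y_t}(S_t,\cdot)$. Its mass is $\bar g_t\le1$. Each $P_{t,y}(S_t,\cdot)$ has mass at most one, so concavity of the logarithm gives
$$\Phi_t(x)\ge\int_{r\le x}\log(1+\theta e^r)\,d\nu-\theta v_t.$$
Therefore
$$\int_1^\infty\frac{\Phi_t(x)}{x^2}dx\ge\int\frac{\log(1+\theta e^r)}{\max\{r,1\}}\,d\nu-\theta v_t.$$
For $r\ge1$, convexity in $\theta$ gives $(1+\theta)^r\le1+\theta(2^r-1)\le1+\theta e^r$. So for every $r\ge0$ the integrand is at least $\log(1+\theta)\ge\theta-\theta^2/2$. The right side is thus at least $\theta(\bar g_t-v_t)-\theta^2/2\ge\theta^2/2$. ∎

Now take a set $I$ of tasks with certificates, and thresholds $x_t$ for $t\in I$. Define measures $\mu_{t,y}$ on walks as follows. For every $t$, put mass $\pi_t(S)$ on the empty walk at $S$. For $t\in I$, add the measure
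$$\theta e^{r(p)}\mathbf 1\{r(p)\le x_t\}\,Q_{t,y}(dp).$$
For a joint answer $y$, let $\mu_y=\bigotimes_t\mu_{t,y_t}$. A tuple of walks has a joint start and a joint end. Put
$$Z_{\rm start}=\sum_y\int\mathcal A(y|\text{start})\,d\mu_y,\qquad Z_{\rm end}=\sum_y\int\mathcal A(y|\text{end})\,d\mu_y.$$

**Lemma A.3.** $\sum_{t\in I}\Phi_t(x_t)\le\log Z_{\rm start}-\log^+Z_{\rm end}$.

*Proof.* By construction,
$$Z_{\rm start}=\mathbb E\prod_{t\in I}\big(1+\theta W_{t,x_t}(S_t,Y_t)\big).$$
Jensen's inequality gives $\log Z_{\rm start}\ge\sum_{t\in I}\mathbb E\log(1+\theta W_{t,x_t})$.

By (6), the endpoint marginal of $\mu_y$ is at most
$$\bigotimes_{t\in I}(\pi_t+\theta\bar\lambda_t)\otimes\bigotimes_{t\notin I}\pi_t.$$
This measure does not depend on $y$. Summing $\mathcal A(y|\cdot)$ over $y$ gives $Z_{\rm end}\le\prod_{t\in I}(1+\theta v_t)$. The product is at least one, so its logarithm also bounds $\log^+Z_{\rm end}$. ∎

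## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

For task $t$, use (2) with one level, $a_0=\varepsilon_t/2$ and $\delta_0=0$. Let $v_t$ be the optimum. If $v_t>0$, divide each $u(\cdot|S)$ by its mass. Neighboring masses differ by a factor at most $e^{\varepsilon_t/2}$, so the result is $\varepsilon_t$-DP, and its utility does not decrease. Hence $v_t\le V_t^{\rm p}(\varepsilon_t)$, which also holds when $v_t=0$.

Lemma A.1 gives a certificate of value $v_t$ with reward $r(p)=(\varepsilon_t/2)\cdot\text{length}(p)$. Use its distribution as $\pi_t$, and set $\theta=\gamma$.

For $D>0$, take $I=\{t\in B:\varepsilon_tD/2\ge1\}$ and $x_t=\varepsilon_tD/2$. Every walk in the support of $\mu_y$ has at most $D$ steps. By Assumptions 2.1 and 2.2, the joint start and end are at most $\lfloor\min\{D,n\}\rfloor$ joint neighbor steps apart. Lemma A.3 and group privacy give
$$\sum_{t\in B}\mathbf 1\{\varepsilon_tD/2\ge1\}\,\Phi_t(\varepsilon_tD/2)\le\varepsilon\lfloor\min\{D,n\}\rfloor.$$
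Integrate against $D^{-2}dD$ over $(0,\infty)$. The right side becomes $\varepsilon\sum_{k=1}^n1/k\le\varepsilon(1+\log n)$. By Lemma A.2, the left side becomes at least $\sum_{t\in B}(\varepsilon_t/2)(\gamma^2/2)$. ∎

### B.2 Proof of Theorem 4.2

We take $N_0$ large enough for all estimates below.

*Step One: parameters.* If $\rho_t>1$, the minimax theorem gives a distribution $\pi_t$ under which no $\rho_t$-zCDP mechanism has mean utility above $V_t^{\rm z}(\rho_t)$. In this case $\rho\le1$. Drawing the other inputs from their distributions turns $\mathcal A$ into such a mechanism, so $t\notin B$. It remains to treat the tasks with $\rho_t\le1$.

Put $\rho_t'=\max\{\rho_t,\gamma^2/(8n^2)\}$. By Pinsker's inequality and the triangle inequality, any two output laws of a $\gamma^2/(8n^2)$-zCDP mechanism are within $\gamma/4$ in total variation. Replacing such a mechanism by a constant one shows that
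$$V_t^{\rm z}(\rho_t')\le V_t^{\rm z}(\rho_t)+\gamma/4. \tag{7}$$

Set
$$R=e^{\sqrt{\log N\log\log N}},\qquad J=\Big\lceil\frac{5\log N}{\log R}\Big\rceil,\qquad h_j=4\sqrt{\log N}\,R^j.$$
Then $N^5\le h_J\le N^6$. With $C_0\ge1$ from Lemma D.2, let $a=a(t)$ be the largest power of two such that $C_0(4aRh_0)^2\le\rho_t'$. Then
$$N^{-2}\le a\le1,\qquad\rho_t\le64C_0R^2h_0^2a^2. \tag{8}$$
Let $v_t$ be the optimum of (2) with $a_j=ah_j$ and $\delta_j=e^{-h_j^2}$.

*Step Two: from the program to a mechanism.* We show that
$$v_t\le V_t^{\rm z}(\rho_t)+\gamma/2. \tag{9}$$
Let $u$ be optimal and put $\beta=\gamma/8\ge1/(8N)$. Fix a database $S^*$ and a probability vector $q\ge u(\cdot|S^*)$.

Let $i$ be the first level with $h_i\ge2N$, and put $K=na_i$. Then $h_i\le N^2$ and $K\le\min\{N^3,h_i^2/2\}$. Chaining the level-$i$ constraint along a shortest path to $S^*$ gives
$$\sum_y\big(u(y|S)-e^Kq(y)\big)_+\le ne^K\delta_i\le\beta.$$
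Define
$$\tilde u(y|S)=\min\{u(y|S),e^Kq(y)\}+\beta q(y),\qquad z_S=\sum_y\tilde u(y|S),\qquad M(y|S)=\frac{\tilde u(y|S)}{z_S}.$$
Since $\beta\le z_S\le1+\beta$, the utility of $M$ is at least $(v_t-\beta)/(1+\beta)\ge v_t-\gamma/4$.

Taking a minimum with a fixed vector, or adding a fixed nonnegative vector, preserves the last constraint in (2). Hence $\tilde u$ satisfies that constraint at every level. For neighbors, since $\delta_0/\beta\le a_0$,
$$z_{S'}\le e^{a_0}z_S+\delta_0\le e^{2a_0}z_S.$$
It follows that
$$\sum_y\big(M(y|S)-e^{3a_j}M(y|S')\big)_+\le\delta_j/\beta.$$

Let $X=\log\big(M(Y|S)/M(Y|S')\big)$ with $Y\sim M(S)$. The last display gives
$$\Pr[X>4a_j]\le\frac{\delta_j}{\beta(1-e^{-a_j})}\le16N^3e^{-h_j^2}\le e^{-h_j^2/2}.$$
Also $\frac\beta2q\le M(\cdot|S)\le\frac{2e^K}{\beta}q$, so $X\le K+2\log(2/\beta)\le4a_J$ always.

Put $\sigma=4aRh_0$. We claim that $\Pr[X>z]\le2e^{-z^2/(2\sigma^2)}$ for all $z\ge0$. For $z<4a_0$ the right side exceeds one. For $4a_j\le z<4a_{j+1}$ we have $z/\sigma\le h_j$, so the level-$j$ bound applies. For $z\ge4a_J$ the probability is zero.

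On the event $X<-z$ we have $M(\cdot|S)\le M(\cdot|S')$. So the claim with $S$ and $S'$ exchanged also bounds the lower tail. By Lemma D.2, $M$ is $\rho_t'$-zCDP. With (7), this proves (9).

*Step Three: a certificate with short walks.* Apply Lemma A.1 and use its distribution as $\pi_t$. Cut each walk just before the first step $k$ whose level $j$ satisfies $G_{k-1}\ge2h_j^2$. Give the resulting walk the reward $r=G/2$.

At a cut, $e^{G_{k-1}/2}\le\delta_je^{G_{k-1}}$. Thus (3) and (4) yield (6) with
$$\bar\lambda(S)=\lambda(S)+\sum_j\delta_j\sum_{S'}\omega_j(S,S'),$$
which has mass $v_t$. We have obtained a certificate of value $v_t$.

Every retained step at level $j$ has $G_{k-1}<2h_j^2$ and $G_k\le3h_j^2$. Hence
$$\sqrt{G_k}-\sqrt{G_{k-1}}=\frac{ah_j}{\sqrt{G_k}+\sqrt{G_{k-1}}}\ge\frac a4.$$
A retained walk therefore has at most $4\sqrt G/a$ steps, and its reward is at most $\frac32h_J^2\le N^{13}$.

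For $1\le x\le N^{13}$, assign level $j$ the cost $c_j=h_j+\sqrt x$. The steps of a walk with $r\le x$ have total cost at most
$$\frac{2x}a+\frac{4\sqrt{2x}}a\sqrt x\le\frac{8x}a. \tag{10}$$

*Step Four: synchronizing the walks.* Fix a value of $a$ for which $I=\{t\in B:a(t)=a\}$ is nonempty. Let $m=|I|$ and $\theta=\gamma/2$, and use the common threshold $x_t=x\in[1,N^{13}]$.

By (10) and Lemma D.3, a single word accommodates the level sequences of all walks with $r\le x$. Its cost is at most $8Ux/a$, where
$$U=(25\log N)^{J+1}.$$
Fix an embedding for each level sequence. Each walk takes its steps in its assigned slots and waits during all other slots.

Consider a slot with letter $j$. During this slot, a walk does one of three things:

- It waits at its start or its end.
- It traverses an edge at some level $i\le j$.
- It waits at an endpoint of an edge that it uses at some level $i\le j$.

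By (4), the walks that use a given edge at level $i$ have $Q_{t,y}$-mass at most the $\omega_i$-mass of that edge. Moreover, $\sum_{i\le j}|\omega_i|\le1/\delta_j=e^{h_j^2}$.

Now take the image of $\mu_{t,y}$ under the pair of positions before and after the slot. For $t\in I$, it is dominated by the sum of the following measures: $(1+e^x)\pi_t+\bar\lambda_t$ placed on loops, the measure $e^x\sum_{i\le j}\omega_i$, and the two endpoint marginals of the latter placed on loops. This sum does not depend on $y$, and its mass is at most
$$6e^{x+h_j^2}\le e^{2c_j^2}.$$
For $t\notin I$ the image is $\pi_t$ on loops, of mass one.

The product of these measures is supported on joint neighbors and has mass at most $e^{2mc_j^2}$. Let
$$Z_s=\sum_y\int\mathcal A(y|\text{positions after slot }s)\,d\mu_y.$$
Lemma D.1 gives $\log^+Z_{s-1}-\log^+Z_s\le3\sqrt{\rho m}\,c_j$. Summing over the slots and applying Lemma A.3,
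$$\sum_{t\in I}\Phi_t(x)\le24U\sqrt{\rho m}\,\frac xa. \tag{11}$$

*Step Five: summing.* By (9), every $t\in I$ has $\bar g_t\ge v_t+\theta$. The functions $\Phi_t$ are constant for $x\ge N^{13}$. Integrating (11) against $x^{-2}dx$ and using Lemma A.2 gives
$$\frac{m\gamma^2}8\le\frac{24U\sqrt{\rho m}}a(1+13\log N).$$
Thus $ma^2\le CU^2(\log N)^2\rho/\gamma^4$. By (8), there are $O(\log N)$ possible values of $a$, and
$$\sum_{t\in B}\rho_t\le CR^2U^2(\log N)^4\rho/\gamma^4.$$
Both $\log R$ and $\log U$ are $O(\sqrt{\log N\log\log N})$. ∎

### B.3 Proofs of the corollaries

The upper bounds in Corollary 4.1 follow from Lemma 2.1. For the pure lower bound, choose $0<\varepsilon_t<\varepsilon_t^*(v_t-\gamma)$ for each task where this is possible, and choose the other $\varepsilon_t$ arbitrarily. Each task of the first kind has $V_t^{\rm p}(\varepsilon_t)<v_t-\gamma$, so it lies in $B$. Apply Theorem 4.1 and take the supremum over these choices. The zCDP proof is the same, with every $\rho_t\le1$.

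For Corollary 4.2, apply Theorem 4.2 with $\rho_t=w_t\bar\rho$. It gives $\sum_{t\in B}w_t\le\gamma$. Tasks in $B$ have $\bar g_t\le1$, and the others have $\bar g_t\le V_t^{\rm z}(\rho_t)+\gamma$. The minimum over $S$ is at most $\sum_tw_t\bar g_t$, which proves the claim. The pure case uses Theorem 4.1 in the same way. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Proposition 5.1

Take the largest $T\ge2$ with $T2^T\le n$. Task $t$ has $n_t=T2^t$ records from an alphabet of size $3^{n_t}$. An answer is a symbol or $\perp$. If all records equal $y$, then the answer $y$ has utility one and all others have utility zero. On other databases every answer has utility one.

Suppose an $\varepsilon$-DP mechanism has utility $0.8$. On any fixed input, group privacy gives each symbol probability at least $0.8e^{-\varepsilon n_t}$. Summing over symbols gives
$$\varepsilon\ge\log3-\frac{\log1.25}{n_t}\ge1.$$

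For the joint algorithm, let $D(S,y)$ be the maximum, over tasks with $y_t\ne\perp$, of the number of records of $S_t$ that differ from $y_t$. An empty maximum is zero. Output $y$ with probability proportional to
$$20^{-\#\{t:y_t=\perp\}}\,e^{-8D(S,y)}.$$
The function $D$ has sensitivity one, so the algorithm is $16$-DP.

We count the answers with $D\le d$. A task with $n_t>2d$ has at most two choices, namely $\perp$ and its majority symbol. The sizes of the remaining tasks sum to at most $4d$. So there are at most $2^T3^{4d}$ such answers. The normalizing constant is at least $20^{-T}$, and therefore
$$\Pr[D\ge2T]\le40^T\sum_{d\ge2T}e^{-3.6d}<0.01.$$

Suppose $S_t$ is unanimous. A wrong symbol forces $D\ge n_t\ge2T$. Replacing $y_t=\perp$ by the correct symbol leaves $D$ unchanged and multiplies the weight by $20$, so $\Pr[Y_t=\perp]\le0.05$. The utility is thus at least $0.9$. ∎

### C.2 Proof of Proposition 5.2

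*Step One: the tasks.* For large $J$, put $T=2^J$, $R=T^2$ and $b=30T$. Index the tasks by $t\in\{0,1\}^J$. For task $t$, set
$$s_0=R^{2J},\qquad s_j=R^{2(J-j)+t_j}\quad(1\le j\le J).$$
Define sequences of *heights* recursively:

- A $J$-block consists of $s_J$ entries of height $R^J$.
- A $(j-1)$-block consists of $s_{j-1}/s_j$ copies of the $j$-block. Each copy is followed by a gap of $s_jR^{J-j+1}$ entries of height $R^{j-1}$.

A $j$-block has exactly $s_j$ entries of height $R^J$, and all its heights are at least $R^j$.

Write the $0$-block as $h_t(1),\dots,h_t(\ell-1)$, and put $h_t(0)=h_t(\ell)=0$. The entries of each height $R^j$ sum to $R^{3J}$. So $\ell$ does not depend on $t$, we have $\log\ell=O(J^2)$, and
$$\sum_kh_t(k)=(J+1)R^{3J}. \tag{12}$$

For $0<k<\ell$, put $p_k=2^{-bh_t(k)^2}$. Divide the remaining probability equally between $p_0$ and $p_\ell$. For large $J$, both lie in $[0.4,0.5]$. Take a finite set $\Omega$ of candidates such that all $p_k|\Omega|$ are integers.

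Put
$$\Lambda=\frac{3\log100}{R^{3J}},\qquad m=\Big\lceil\frac{10T^2\sqrt b}{\Lambda}\Big\rceil.$$
A database is a pair $(x,\tau)$. Here $x:\Omega\to\{0,\dots,\ell\}$ gives score $k$ to exactly a fraction $p_k$ of the candidates, and $\tau\in\{0,\dots,m\}$. Two databases are neighbors if $\|x-x'\|_\infty\le1$ and $|\tau-\tau'|\le1$, or if $\tau=\tau'=0$.

An answer is a candidate. Its utility is one if its score is $\ell$ or if $\tau<m$, and zero otherwise. The coordinate $\tau$ serves only to bound the diameter, which is at most $2m+1=e^{O(J^2)}$.

*Step Two: one task is expensive.* Suppose a $\rho'$-zCDP mechanism has utility $0.8$. Restrict it to $\tau=m$ and average it over permutations of $\Omega$. It then gives every candidate of score $k$ a probability $q_k/|\Omega|$ that depends only on $k$. The utility guarantee implies $q_\ell\ge1.6$ and $q_0\le1$.

Let $p=\min\{p_{k-1},p_k\}$. Exchanging the scores of $p|\Omega|$ candidates of score $k$ with equally many of score $k-1$ produces a neighbor. Apply Lemma D.1 to this one edge, with weight $1/p$ on the candidates whose score falls. This gives
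$$\log^+q_k-\log^+q_{k-1}\le2\sqrt{\rho'b}\,\max\{h_t(k-1),h_t(k)\}.$$
Summing over $k$ and using (12), we get $\log1.6\le4\sqrt{\rho'b}\,(J+1)R^{3J}$. Hence
$$\rho_t^*(0.8)\ge\frac1{100\,b\,(J+1)^2R^{6J}}. \tag{13}$$

*Step Three: different tasks cannot be synchronized.* For a nonempty set $I$ of tasks and $k\in\{0,\dots,\ell\}^I$, put $H(k)=\max_{t\in I}h_t(k_t)$. Join distinct points $k,k'$ with $\|k-k'\|_\infty\le1$ by an edge of length $H(k)+H(k')$. Call the points of $\{0,\ell\}^I$ *corners*.

We claim that two corners that differ on a set $A\ne\emptyset$ are at distance at least $|A|R^{3J}/3$.

Take a path between them, and write the sum of $H$ over its points as $\Gamma R^J$. This sum is at most the length of the path. Each coordinate $t\in A$ travels from one end of $\{0,\dots,\ell\}$ to the other.

A *crossing* of a block is a time interval during which the coordinate stays inside the block and goes from one of its ends to the other. For each $t\in A$, choose a crossing of its $0$-block. Inside each chosen crossing of a $(j-1)$-block, choose a crossing of each of its $j$-blocks. These exist because a coordinate moves by at most one per step. Finally, inside the chosen crossing of each $J$-block, mark one visit to each entry. Task $t$ now has $s_0$ marked times, and $H=R^J$ at each of them.

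Take distinct $t,t'\in A$, with block parameters $s_j$ and $s_j'$. After exchanging them if necessary, $s_j=Rs_j'$ for some $j\ge1$. The marked times of $t$ lie in its $s_0/s_j$ chosen crossings $E$ of $j$-blocks. These intervals are disjoint and $H\ge R^j$ on them, so
$$\sum_E|E|\le\Gamma R^{J-j}.$$
Consecutive $j$-blocks of $t'$ are separated by at least $s_j'R^{J-j+1}$ entries. During $E$, coordinate $t'$ therefore meets at most $1+|E|/(s_j'R^{J-j+1})$ of them, and each accounts for $s_j'$ marked times. So the number of times marked by both tasks is at most
$$\sum_E\big(s_j'+|E|R^{j-J-1}\big)\le\frac{s_0+\Gamma}R.$$
There are at most $\Gamma$ marked times in all. By Bonferroni's inequality and $R=T^2$,
$$\Gamma\ge|A|s_0-\binom{|A|}2\frac{s_0+\Gamma}R\ge|A|s_0-\frac{s_0+\Gamma}2.$$
Thus $\Gamma\ge|A|s_0/3$, which proves the claim.

*Step Four: the joint algorithm.* On corners, define
$$f_I(k)=\log(100)\cdot\#\{t\in I:k_t=\ell\}.$$
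By Step Three, $f_I$ is $\Lambda$-Lipschitz. Extend it to all points by McShane's formula $\min_z\{f_I(z)+\Lambda\,\mathrm{dist}(k,z)\}$, where $z$ ranges over corners, and clip it to $[0,T\log100]$. The extension is still $\Lambda$-Lipschitz. Put $f_\emptyset=0$.

Let $F_\tau(k)=\mathbb E\,f_I(k_I)$, where $I$ contains each task $t$ independently with probability $\tau_t/m$. For a tuple $y$ of candidates, let $k(y)=(x_t(y_t))_t$ be its vector of scores. The algorithm outputs $y$ with probability proportional to $e^{F_\tau(k(y))}$.

The score histograms are fixed, so the normalizing constant depends only on $\tau$. The output density with respect to the uniform distribution is at most $100^T$.

Let $k$ and $k'$ be the score vectors of the output under two neighboring inputs. For all $u\ge0$ and large $J$, a union bound gives
$$\Pr\big[\max\{H(k),H(k')\}>u\big]\le100^T\cdot2T\ell\cdot2^{-b\max\{u,1\}^2}\le e^{-b\max\{u,1\}^2/2}. \tag{14}$$

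*Utility.* By (14) with $u=0$, the vector $k$ is a corner with probability at least $0.99$. On corners,
$$F_\tau(k)=\log(100)\sum_t\frac{\tau_t}m\mathbf 1\{k_t=\ell\}.$$
All corners have the same mass under the uniform distribution. So, given that $k$ is a corner, a task with $\tau_t=m$ succeeds with probability $100/101$. Every utility is therefore at least $0.9$.

*Privacy.* Changing $\tau$ to $\tau'$ changes the law of $I$ by at most $T/m$ in total variation. Thus $F_\tau$ and the logarithm of the normalizing constant each change by at most $5T^2/m$.

Every task with $\tau_t>0$ has $|k_t-k_t'|\le1$. Hence $|F_\tau(k)-F_\tau(k')|\le\Lambda(H(k)+H(k'))$. By the choice of $m$, the privacy loss $X$ satisfies
$$|X|\le2\Lambda\max\{H(k),H(k')\}+\Lambda/\sqrt b.$$
By (14), Lemma D.2 applies with $\sigma=4\Lambda/\sqrt b$. The algorithm is therefore $\rho$-zCDP with
$$\rho=\frac{16C_0\Lambda^2}b=O\Big(\frac1{bR^{6J}}\Big).$$

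Comparing with (13) gives $\sum_t\rho_t^*(0.8)\ge c\,2^JJ^{-2}\rho$. Taking $J$ to be a sufficiently small constant multiple of $\sqrt{\log n}$ completes the proof. ∎

## Appendix D. Technical lemmas

The first lemma is a weighted form of the probability preservation inequality for Rényi divergence (Mironov, 2017).

**Lemma D.1.** Let $M$ be $\rho$-zCDP. Let $\omega$ be a measure on edges of mass at most $e^L$, where $L\ge0$, and suppose $0\le\phi_y\le\omega$ for every $y$. Put
$$Z=\sum_{y,S,S'}\phi_y(S,S')M(y|S),\qquad Z'=\sum_{y,S,S'}\phi_y(S,S')M(y|S').$$
Then $\log^+Z\le\log^+Z'+2\sqrt{\rho L}$.

*Proof.* For $\alpha>1$, Hölder's inequality gives
$$Z\le(Z')^{1-1/\alpha}\Big(\sum_{y,S,S'}\omega(S,S')M(y|S)^\alpha M(y|S')^{1-\alpha}\Big)^{1/\alpha}\le(Z')^{1-1/\alpha}e^{L/\alpha+(\alpha-1)\rho}.$$
So $\log^+Z\le\log^+Z'+L/(\alpha-1)+(\alpha-1)\rho$. Take the infimum over $\alpha$. ∎

**Lemma D.2.** Suppose that, for all neighbors $S,S'$, the laws $M(S)$ and $M(S')$ have the same support, and the privacy loss $X=\log\big(M(Y|S)/M(Y|S')\big)$ with $Y\sim M(S)$ satisfies
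$$\Pr[|X|>z]\le4e^{-z^2/(2\sigma^2)}\quad\text{for all }z\ge0.$$
Then $M$ is $C_0\sigma^2$-zCDP.

*Proof.* The tail bound implies $\mathbb E\,e^{s(X-\mathbb EX)}\le e^{C_0\sigma^2s^2}$ for all real $s$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). Since $\mathbb E\,e^{-X}=1$, the choice $s=-1$ gives $\mathbb EX\le C_0\sigma^2$. The choice $s=\alpha-1$ then gives $\mathbb E\,e^{(\alpha-1)X}\le e^{\alpha(\alpha-1)C_0\sigma^2}$. ∎

For the last lemma, consider words over $\{0,\dots,J\}$. Letter $j$ has cost $c_j$, where $1\le c_0\le\dots\le c_J$, and the cost of a word is the sum of the costs of its letters. A word $u$ *accommodates* $j_1\cdots j_k$ if there are positions $s_1<\dots<s_k$ such that
$$u_{s_i}\ge j_i,\qquad u_s\ge\min\{j_i,j_{i+1}\}\quad\text{whenever }s_i<s<s_{i+1}.$$

**Lemma D.3 (A universal schedule).** For every $W\ge1$, some word of cost at most $W(2+\log_2W)^{J+1}$ accommodates all words of cost at most $W$.

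*Proof.* Let $U_j(w)$ be empty if $j>J$ or $w<c_j$. Otherwise define the concatenation
$$U_j(w)=U_j(w/2)\cdot j\cdot U_{j+1}(w)\cdot U_j(w/2).$$
All letters of $U_j(w)$ are at least $j$. We show by induction that it accommodates every word with letters at least $j$ and cost at most $w$.

In a nonempty such word, choose a letter for which the parts strictly before and strictly after each cost at most $w/2$. If this letter is $j$, assign it to the displayed letter $j$. Otherwise, take the maximal run of letters greater than $j$ that contains it, and embed that run in $U_{j+1}(w)$. In either case, embed the two remaining parts in the two copies of $U_j(w/2)$. At each junction between parts, one of the two adjacent letters equals $j$, so the condition on intermediate positions holds.

Let $f_j$ be the supremum of $\mathrm{cost}(U_j(w))/w$ over $0<w\le W$. The halving stops after at most $1+\log_2W$ rounds. Each round contributes cost at most $w(1+f_{j+1})$. Hence
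$$1+f_j\le(2+\log_2W)(1+f_{j+1}).$$
Since $f_{J+1}=0$, the word $U_0(W)$ has the required cost. ∎
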